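# The Sample Complexity of Approximating the Number of Components in Well-Conditioned Sub-Exponential Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observations are needed to estimate the number $K$ of components of a mixture in $\mathbb R^p$ within a fixed factor, when $K$ is large. The noise has independent sub-exponential coordinates with unknown laws and scale $\sigma$. We assume that the weights are at least of order $1/K$, and that the covariance matrix of the centers is well conditioned, has rank close to $K$, and is far from diagonal. Let $\Delta^2$ be its trace and put $d=p\sigma^4/\Delta^4$. A polynomial-time estimator based on cycle counts succeeds with $O(K^{2-2/L}(1+d))$ observations. Here $L$ is an integer determined by the target factor through a moment problem. For overlapping components ($\Delta=O(\sigma)$, not exponentially small) and $p$ at least a large multiple of $K$, this rate is minimax optimal, apart from a discrete set of target factors. For larger separations we prove the same lower bound against low-degree polynomials, up to a power of the degree. When the nonzero eigenvalues are equal, the minimax sample size is $Kd$ if the noise level is known and $K^{4/3}d$ if it is not. Finding $K$ exactly requires order $K^2d$.

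**Keywords:** Mixture Models, Order Estimation, Cycle Counts, Minimax Rates, Low-Degree Polynomials.

## 1 Introduction

The number of components, or order, of a finite mixture must usually be chosen before anything else is estimated. Classical theory treats a fixed mixture and a growing sample (Keribin (2000); Manole and Khalili (2021)). With many features and many components, the data may not resolve any single component. One can still ask how many components there are, to within ten percent or a factor of two.

Existing high-dimensional methods aim at the exact order. Anonymous (n.d.), the starting point of this work, adapts the stepwise goodness-of-fit (StGoF) method of Jin et al. (2022) to sub-exponential mixtures. That method clusters the rows and counts weighted quadrilaterals in the residual matrix. Its guarantee assumes a fixed $K$ and exact recovery of the labels, and its discussion singles out the unknown noise level as a central obstacle.

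Spectral rules, such as that of Qing (2026), do not need the labels. They need the signal eigenvalues, of size $\Delta^2/K$, to exceed $\sigma^2\sqrt{p/n}$ (Baik et al. (2005); Paul (2007)). In terms of $d=p\sigma^4/\Delta^4$, this means $n\gtrsim K^2d$. For Gaussian mixtures with known variance and small separation, Gassiat and Naulet (2026) show that a sample size of this form, with $\Delta$ the minimum separation, is necessary for the exact order. Computational lower bounds for clustering appear in Even et al. (2024) and Carpentier and Verzelen (2026). In certain planted graph models, Rush et al. (2023) find that counting communities is no easier for low-degree tests than locating them.

We show that approximate counting needs polynomially fewer observations than exact counting. For the well-conditioned mixtures of Section 2, the contributions are as follows.

- **The optimal sample size.** With order $K^{2-2/L}(1+d)$ observations, a polynomial-time estimator achieves any factor above the value of a moment problem of order $L$. For overlapping components in high dimension, no estimator achieves a factor below that value until the sample size reaches $K^{2-2/(L+1)}d$. The best accuracy therefore improves in steps, which can occur only at the exponents $1,4/3,3/2,8/5,\dots$

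- **The cost of an unknown noise level.** In the same regime, a constant-factor estimate needs $Kd$ observations if the noise level is known and $K^{4/3}d$ otherwise. For equal weights, a flat spectrum and a single unknown variance, the answer is $\min\{K^{4/3}d,Kd^{3/2}\}$.

- **A computational counterpart.** At larger separations the same lower bounds hold for polynomials of degree $D$, with $d$ replaced by $d/D^7$. In the equal-weight case we show that exhaustive search can solve the hard testing problem with far fewer observations.

Several of our tools have precedents. Kong and Valiant (2017) estimate covariance spectra by cycle counts. Thépaut and Verzelen (2024) estimate Schatten norms and effective ranks under Gaussian noise. Chaudhuri and Rao (2008) split the features to remove diagonal noise terms. Moment matching and Chebyshev polynomials are standard in support size estimation (Raskhodnikova et al. (2009); Wu and Yang (2019)).

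The main difficulty lies in the minimax bound, because both hypotheses can be far from pure noise. We change a bounded number of components at a time, and show that the other components contain enough pure noise to hide the change.

**Organization.** Section 2 gives the model and the estimator. Section 3 states the results, Section 4 tabulates some optimal factors, and Section 5 discusses the scope. All proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A measure $\nu$ has total mass $|\nu|$, and $\nu(f)=\int f\,d\nu$. The density of $N(0,I_p)$ is $\varphi$. Constants never depend on $n,p,K,\Delta$ or $\sigma$. An estimate is *$\gamma$-accurate* if $K/\gamma\le\widehat K\le\gamma K$.

## 2 Model and Methodology

We observe independent, identically distributed vectors

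$$X_i=\theta_{z_i}+\epsilon_i\in\mathbb R^p,\qquad \mathbb P(z_i=k)=w_k,\qquad 1\le i\le n.$$

The centers $\theta_1,\dots,\theta_K$ are distinct, deterministic and unknown.

**Assumption 1.** *Given $z_i$, the coordinates of $\epsilon_i$ are independent and centered, with second moments at most $\sigma^2$ and fourth moments at most $3\sigma^4$.*

The noise law may change with the feature and with the component, so mixed-type data are allowed. The moment bounds hold for $N(0,\sigma^2)$ noise and whenever $\|\epsilon_{ij}\|_{\psi_1}\le\sigma/2$.

We distinguish two problems by an index $a$.

- **Known noise level ($a=1$).** The number $V=\mathbb E(\|\epsilon_i\|^2\mid z_i=k)$ does not depend on $k$ and is given.
- **Unknown noise level ($a=2$).** Nothing about the noise is given, not even $\sigma$.

With $\bar\theta=\sum_kw_k\theta_k$, define

$$\Sigma=\sum_kw_k(\theta_k-\bar\theta)(\theta_k-\bar\theta)^T,\qquad s_\ell=\operatorname{tr}\Sigma^\ell,\qquad \Delta^2=s_1,\qquad d=\frac{p\sigma^4}{\Delta^4}.$$

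Thus $2\Delta^2$ is the mean squared distance between the centers of two observations.

**Assumption 2.** *For constants $B\ge1$, $\alpha_0\in(0,1]$ and $\delta\in(0,1/2)$:*

1. *$w_k\ge\alpha_0/K$ for all $k$;*
2. *$\operatorname{rank}\Sigma\ge(1-\delta)K$, and the ratio of any two nonzero eigenvalues of $\Sigma$ is at most $B+\delta$;*
3. *$\sum_j\Sigma_{jj}^2\le\delta s_2$.*

Let $\mathcal M(B,\alpha_0,\delta)$ be the class of mixtures satisfying both assumptions.

**Remark 1.** *Affinely independent centers give rank $K-1$. Condition 3 says that the mixture shows itself through correlations between features, and it holds when the signal is spread evenly over $p\gg K$ features. No lower bound on $\Delta/\sigma$ is imposed.*

The procedure is the following.

**Input:** the data, the bound $B$, an integer $L>a$, and a tolerance $\zeta\in(0,1)$.

**(a) Differencing.** Put $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$. If $a=1$, let $\widehat s_1$ be the average of $\|Y_i\|^2-V$.

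**(b) Cycle counts.** For each $\ell=2,\dots,L$, give the features independent uniform colors in $\{1,\dots,\ell\}$. Let $\Pi_t$ be the coordinate projection on color $t$, with $\Pi_{\ell+1}=\Pi_1$. Form $\ell$ disjoint batches of $\lfloor n/(2\ell)\rfloor$ differences, and let $\widehat\Sigma_t$ be the average of $Y_iY_i^T$ over batch $t$. Set

$$\widehat s_\ell=\ell^\ell\operatorname{tr}\prod_{t=1}^\ell\big(\Pi_t\widehat\Sigma_t\Pi_{t+1}\big).$$

This is a weighted count of quadrilaterals for $\ell=2$ and of hexagons for $\ell=3$.

**(c) Goodness-of-fit.** Call a nonzero finite measure $\nu$ *feasible* if it is supported in some interval $[u,(B+\zeta)u]$ with $u>0$, and

$$|\widehat s_\ell-\nu(x^\ell)|\le\zeta\,\nu(x^\ell),\qquad a\le\ell\le L.$$

**(d) Output.** Return $\widehat K=(\inf|\nu|\cdot\sup|\nu|)^{1/2}$, with both extrema taken over feasible measures. Return 1 if there are none.

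Step (b) uses only matrix products. After rescaling, step (d) can be solved to any fixed accuracy by a bounded number of linear programs of bounded size.

## 3 Theoretical Guarantee

The results are governed by one quantity.

**Definition 1.** *For $L\ge a$, let $A_{a,L}(B)$ be the supremum of $|\nu'|/|\nu|$ over pairs of nonzero finite measures such that each is supported in an interval of the form $[u,Bu]$ with $u>0$ (the intervals may differ), and*

$$\nu(x^\ell)=\nu'(x^\ell),\qquad a\le\ell\le L.$$

**Proposition 1.** *We have $A_{a,a}(B)=\infty$. For $L>a$, the sequence $A_{a,L}(B)$ is at most $B^a$, is nonincreasing, and tends to 1. If $B>1$ and $\beta=\operatorname{artanh}(B^{-1/2})$, then*

$$A_{2,L}(B)\ge A_{1,L}(B)\ge\coth^2(L\beta),$$

*and the second inequality is an equality for even $L$.*

**Theorem 1** (Upper bound)**.** *Fix $a$, $B$, $L>a$ and $\gamma>\sqrt{A_{a,L}(B)}$. There are $\zeta,\delta>0$ such that, for every $\alpha_0$, there is a constant $C$ with the following property. For every mixture in $\mathcal M(B,\alpha_0,\delta)$, the estimate $\widehat K$ is $\gamma$-accurate with probability at least $0.9$ whenever*

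$$n\ge CK^{2-2/L}(1+d).$$

For the lower bounds, say that a mixture has *scale $(K_0,d_0)$* if $K_0\le K\le C_1K_0$ and $d_0/C_1\le d\le C_1d_0$. The components of the hard mixtures are spherical Gaussians. When $a=1$, they share one variance, which is given to the estimator.

**Theorem 2** (Minimax lower bound)**.** *Fix $a$, $B$, $L\ge a$, $1<\gamma<\sqrt{A_{a,L}(B)}$, $\delta$ and $C_0>0$. There are $\alpha_0,c,C_1>0$ such that the following holds. Suppose*

$$1/c\le K_0\le cp,\qquad p/C_0\le d_0\le e^{cp},\tag{1}$$

*and*

$$n\le cK_0^{2-2/(L+1)}d_0.\tag{2}$$

*Then every estimator fails to be $\gamma$-accurate, with probability at least $1/3$, on some Gaussian mixture of scale $(K_0,d_0)$ in $\mathcal M(B,\alpha_0,\delta)$.*

*Under (1) and the weaker condition $n\le cK_0^2d_0$, every estimator has $\mathbb P(\widehat K\ne K)\ge1/3$ on some such mixture.*

The condition $d_0\ge p/C_0$ says that $\Delta=O(\sigma)$. Applying Theorem 1 with $L_*$ and Theorem 2 with $L_*-1$ gives the main conclusion.

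**Corollary 1.** *Suppose $\gamma>1$ and $\gamma^2$ is not one of the numbers $A_{a,L}(B)$. Let $L_*$ be the least $L$ with $A_{a,L}(B)<\gamma^2$. Take $\delta$, and then $\alpha_0$, sufficiently small. In the range (1), the least sample size that permits $\gamma$-accuracy with probability $0.9$, uniformly over the mixtures of scale $(K_0,d_0)$ in $\mathcal M(B,\alpha_0,\delta)$, satisfies*

$$n_*\asymp K_0^{2-2/L_*}d_0.$$

For $B=1$ we have $L_*=a+1$ for every $\gamma>1$. This gives the rates $K_0d_0$ and $K_0^{4/3}d_0$. For $B>1$, the exponent tends to 2 as $\gamma\downarrow1$, through infinitely many steps.

The next theorem does not require $\Delta=O(\sigma)$.

**Theorem 3** (Low-degree lower bound)**.** *Fix $a,B,L,\gamma,\delta$ as in Theorem 2. There are $\alpha_0,c,C_1>0$ such that the following holds. Let $D\ge1$, $1/c\le K_0\le cp$ and $d_0\ge D^7/c$, and suppose that (2) holds with $d_0/D^7$ in place of $d_0$.*

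*Then there are two priors on Gaussian mixtures, with fixed orders $K$ and $K'>\gamma^2K$. Each gives mass at least $0.95$ to the mixtures of scale $(K_0,d_0)$ in $\mathcal M(B,\alpha_0,\delta)$. The resulting laws $P,P'$ of the data satisfy*

$$|\mathbb E_Pf-\mathbb E_{P'}f|\le0.1\sqrt{\operatorname{Var}_{P'}f}$$

*for every polynomial $f$ of degree at most $D$ in the entries of the data.*

When $a=2$, the hard mixtures above may contain one heavy component with a different variance. If weights and variances are equal, a third-moment statistic can help, but a polynomial cost remains. Note that $\alpha_0=1$ forces equal weights.

**Theorem 4** (Equal weights, unknown noise level)**.** *Fix $\gamma>1$ and a sufficiently small $\delta$, and consider $\mathcal M(1,1,\delta)$ with $a=2$.*

1. *The estimate $\widehat s_2^{\,3}/\widehat s_3^{\,2}$ is $\gamma$-accurate with probability at least $0.9$ if $n\ge CK^{4/3}(1+d)$. A second polynomial-time estimate, defined in Section S.7, has the same guarantee if $n\ge CK(1+d)^{3/2}$.*
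2. *The first assertion of Theorem 2, and Theorem 3, hold for this class and for components with a common variance, with (2) replaced by*
$$n\le c\min\{K_0^{4/3}d_0,\ K_0d_0^{3/2}\}.$$
3. *An exhaustive search distinguishes the two priors used in part 2, with error probabilities at most $0.1$, if $n\ge CK_0d_0\log n$ and $1\le d_0\le p/(C\log^2n)$.*

## 4 Numerical Illustration

The table evaluates $\sqrt{A_{1,L}(B)}=\coth(L\beta)$ for a known noise level. It involves no simulation. Any factor above an entry is achievable at the sample size in the second column. In the range (1), any factor below it requires the sample size in the last column.

| $L$ | Sufficient | $B=4$ | $B=9$ | $B=25$ | Needed to do better |
|---|---|---|---|---|---|
| 2 | $Kd$ | 1.250 | 1.667 | 2.600 | $K^{4/3}d$ |
| 4 | $K^{3/2}d$ | 1.025 | 1.133 | 1.492 | $K^{8/5}d$ |
| 6 | $K^{5/3}d$ | 1.003 | 1.032 | 1.192 | $K^{12/7}d$ |

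## 5 Discussion

### 5.1 What Knowing the Noise Level Provides

Knowing the noise level supplies one additional number, $s_1$. Quadrilaterals give $s_2$, and for a flat spectrum $K\approx s_1^2/s_2$. Without $s_1$, quadrilaterals cannot distinguish a few strong directions from many weak ones, so a second statistic is needed. Hexagons provide it, at $K^{1/3}$ times the sample size. In the range (1), Theorem 2 shows that no preliminary estimate of the variance can avoid this loss.

### 5.2 Scope

The estimator needs the bound $B$, and the results do not cover ill-conditioned centers. The hard mixtures use the slack in Assumption 2, since their rank is a fraction of $K$ that is close to, but below, one. The boundary values $\gamma^2=A_{a,L}(B)$ remain open. Theorem 3 is evidence of computational hardness, but it is not a lower bound against all efficient algorithms.

## References

Anonymous (n.d.). A stepwise goodness-of-fit method for estimating the number of components in sub-exponential mixtures. Manuscript.

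Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33.

Carpentier, A. and Verzelen, N. (2026). Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.

Chaudhuri, K. and Rao, S. (2008). Learning mixtures of product distributions using correlations and independence. *COLT*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 1.

Even, B., Giraud, C., and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Jin, J., Ke, Z. T., Luo, S., and Wang, M. (2022). Optimal estimation of the number of network communities. *Journal of the American Statistical Association*, 118.

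Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A*, 62.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45.

Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Annals of Statistics*, 49.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17.

Qing, H. (2026). Fast estimation of Gaussian mixture components via centering and singular value thresholding. arXiv:2604.19091.

Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39.

Rush, C., Skerman, F., Wein, A. S., and Yang, D. (2023). Is it easier to count communities than find them? *ITCS*. arXiv:2212.10872.

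Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50.

Thépaut, S. and Verzelen, N. (2024). Optimal estimation of Schatten norms of a rectangular matrix. *Annals of Statistics*, 52.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

# Supplementary Material

## S.1 Proof of Theorem 1

We use the following lemma, proved in Section S.2. Write $\mathbb E_*$ and $\operatorname{Var}_*$ for moments given the colors.

**Lemma S.1.** *On $\mathcal M(B,\alpha_0,\delta)$, for $\ell\ge2$ and $n\ge2\ell$,*

$$\mathbb E\left|\frac{\mathbb E_*\widehat s_\ell}{s_\ell}-1\right|\le C_{\ell,B}\sqrt\delta,\qquad
\frac{\operatorname{Var}_*\widehat s_\ell}{s_\ell^2}\le\frac{C_{\ell,B,\alpha_0}}{K^2}\sum_{j=1}^\ell\left(\frac{K^2(1+d)}n\right)^j.$$

*If $a=1$, then $\widehat s_1$ is unbiased and $\operatorname{Var}(\widehat s_1)/s_1^2\le C_{B,\alpha_0}(1+d)/n$.*

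Choose $\gamma_1$ with $\sqrt{A_{a,L}(B)}<\gamma_1<\gamma$. We claim that, for small $\zeta$, any two measures feasible for the same data have mass ratio at most $\gamma_1^2$.

Otherwise there are violating pairs $(\nu,\nu')$ along a sequence $\zeta\to0$. Rescale the variable and the masses so that $\nu$ is a probability measure on $[1,B+\zeta]$. Then $\nu'(x^a)$ and $\nu'(x^{a+1})$ stay bounded away from zero and infinity. Their ratio lies in the interval supporting $\nu'$. Hence that interval stays in a compact subset of $(0,\infty)$, and $|\nu'|$ stays bounded. A weak subsequential limit is a pair as in Definition 1 with mass ratio at least $\gamma_1^2$, a contradiction.

Fix such a $\zeta$. Choose $\delta\le\zeta$ so small that $\gamma_1/(1-\delta)\le\gamma$ and that, with probability at least $0.95$, all relative biases in Lemma S.1 are at most $\zeta/2$. This choice does not involve $\alpha_0$.

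If $n\ge CK^{2-2/L}(1+d)$, all relative variances for $\ell\le L$ are $O(1/C)$. For large $C$, Chebyshev's inequality shows that the counting measure of the nonzero eigenvalues of $\Sigma$ is feasible with probability at least $0.9$. On this event $\widehat K$ is within a factor $\gamma_1$ of $\operatorname{rank}\Sigma$, which lies in $[(1-\delta)K,K]$. ∎

## S.2 Proof of Lemma S.1

Let $\lambda=\|\Sigma\|$. Assumption 2 gives $s_\ell\asymp K\lambda^\ell$, with constants depending only on $\ell$ and $B$.

**Bias.** The noise covariance is diagonal and $\Pi_t\Pi_{t+1}=0$. Therefore $\Pi_t\widehat\Sigma_t\Pi_{t+1}$ has conditional mean $\Pi_t\Sigma\Pi_{t+1}$. The batches are independent, so

$$\mathbb E_*\widehat s_\ell=\operatorname{tr}(M_1\cdots M_\ell),\qquad M_t=\ell\,\Sigma^{1/2}\Pi_t\Sigma^{1/2}.$$

We have $0\preceq M_t\preceq\ell\Sigma$. Independence of the colors gives

$$\mathbb E\|M_t-\Sigma\|_F^2=(\ell-1)\sum_j\Sigma_{jj}^2\le\ell\delta s_2.$$

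Replace the $M_t$ by $\Sigma$ one at a time. At each step, bound the difference and one other factor in Frobenius norm, and the remaining factors in operator norm. The expected total error is at most $C\sqrt\delta\,s_2\lambda^{\ell-2}\le C\sqrt\delta\,s_\ell$.

**Variance.** Write $Y=m+e$, where $m=(\theta_z-\theta_{z'})/\sqrt2$. Then $\mathbb E\,mm^T=\Sigma$. For $z\ne z'$,

$$mm^T\preceq(\theta_z-\bar\theta)(\theta_z-\bar\theta)^T+(\theta_{z'}-\bar\theta)(\theta_{z'}-\bar\theta)^T\preceq\frac K{\alpha_0}\Sigma.\tag{S.1}$$

Given the labels, $\Pi_tY$ and $\Pi_{t+1}Y$ are independent. The conditional second-moment matrix of their tensor product is thus at most

$$\Pi_t(mm^T+\sigma^2I)\Pi_t\otimes\Pi_{t+1}(mm^T+\sigma^2I)\Pi_{t+1}.$$

Average over the labels, applying (S.1) to one factor of the quartic term. The result is at most $\Psi_t\otimes\Psi_{t+1}$, where

$$\Psi=\sigma^2I+\sqrt{K/\alpha_0}\,\Sigma,\qquad\Psi_t=\Pi_t\Psi\Pi_t.$$

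So $E_t=\Pi_t(\widehat\Sigma_t-\Sigma)\Pi_{t+1}$ has covariance at most $\Psi_t\otimes\Psi_{t+1}/n_0$, where $n_0$ is the batch size.

Expand $\widehat s_\ell-\mathbb E_*\widehat s_\ell$ according to the nonempty set of factors equal to $E_t$. Distinct sets give orthogonal terms. The second moment of a multilinear form in independent centered arguments is monotone in their covariances. For an upper bound we may therefore replace $E_t$ by $n_0^{-1/2}\Psi_t^{1/2}\Xi_t\Psi_{t+1}^{1/2}$, with independent standard Gaussian matrices $\Xi_t$.

For deterministic matrices $R,R_1,\dots,R_j$,

$$\mathbb E\big[\operatorname{tr}(\Xi_1R_1\cdots\Xi_jR_j)\big]^2=\prod_i\|R_i\|_F^2,\qquad
\|\Psi_t^{1/2}R\Psi_u^{1/2}\|_F\le\|\Psi\|_F\|R\|.$$

Hence a term with $j$ random factors has second moment at most $C(\|\Psi\|_F^2/n)^j\lambda^{2(\ell-j)}$. Since $\Delta^2\le K\lambda$,

$$\|\Psi\|_F^2\le2p\sigma^4+2Ks_2/\alpha_0\le CK^2\lambda^2(1+d).$$

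Dividing by $s_\ell^2\asymp K^2\lambda^{2\ell}$ proves the variance bound.

**The case $\ell=1$.** Here $\mathbb E(\|e\|^2\mid z,z')=V$, so $\widehat s_1$ is unbiased. By (S.1), $\|m\|^2\le C\Delta^2$. Therefore

$$\operatorname{Var}\|Y\|^2\le C(\Delta^4+\sigma^2\Delta^2+p\sigma^4)\le C\Delta^4(1+d).\qquad∎$$

## S.3 Proof of Theorem 2

We first turn the moment problem into a pair of finite lists.

**Lemma S.2.** *If $\gamma^2<A_{a,L}(B)$, there are positive lists $(x_b)_{b\le N}$ and $(x'_b)_{b\le N'}$ with $N'>\gamma^2N$, each with ratio of largest to smallest entry at most $B+\delta/2$, such that*

$$\sum_bx_b^\ell=\sum_b(x_b')^\ell,\qquad a\le\ell\le L.$$

**The priors.** Take $\sigma=1$, $J=\lceil K_0\rceil$, $\rho=(pd_0)^{-1/2}$, and a fixed integer $g\ge2/\delta$.

A *block* consists of $g$ random centers. Its coordinate vectors $(\theta_{1j},\dots,\theta_{gj})$, $j\le p$, are independent $N(0,\rho\Gamma)$, where

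$$\Gamma=\frac{gI-\mathbf1\mathbf1^T}{g-1}.$$

Each center is $N(0,\rho I_p)$, and the centers of a block sum to zero. Write $\varphi(1+h_b)$ for the density of $g^{-1}\sum_kN(\theta_k,(1-\rho)I_p)$ in block $b$. Then $\int h_b\varphi=0$. Averaging over the centers also gives $\mathbb Eh_b(x)=0$ for every $x$.

Divide both lists by the larger of their sums, and call the results $(q_b)$ and $(q_b')$. A *cell* is the density

$$F=\varphi(1+h),\qquad h=\sum_{b\le N}q_bh_b,$$

built from independent blocks. It puts the leftover weight $1-\sum_bq_b$ on $N(0,I_p)$. Define $F'=\varphi(1+h')$ from $(q_b')$ in the same way.

The first prior draws the average of $J$ independent copies of $F$, and the second does the same with $F'$. Let $P,P'$ be the resulting laws of the $n$ observations. If $a=1$, both lists sum to one, so every component has variance $1-\rho$.

The $h_b$ are independent, identically distributed and centered. A joint cumulant of order $\ell\ge2$ of the values of $h$ is therefore $\sum_bq_b^\ell$ times that of $h_1$. By Lemma S.2,

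$$\mathbb Eh^{\otimes v}=\mathbb E(h')^{\otimes v},\qquad v\le L.\tag{S.2}$$

**Membership in the class.** The orders are $JNg$ and $JN'g$, each possibly increased by one. Their ratio exceeds $\gamma^2$ for large $J$. The weights are at least $\alpha_0/K$ for a suitable constant $\alpha_0$.

Under the first prior, $\Sigma=\Xi Q\Xi^T$. Here $\Xi$ is a standard Gaussian $p\times r$ matrix with $r=JN(g-1)\ge(1-\delta)K$, and $Q$ is diagonal with entries $\rho q_b/(J(g-1))$. The singular values of $\Xi$ lie in $[\sqrt p-2\sqrt r,\sqrt p+2\sqrt r]$ with probability at least $1-2e^{-r/2}$ (Davidson and Szarek (2001)). For small $c$, this gives condition 2, together with $\Delta^2\asymp p\rho$ and $s_2\asymp p^2\rho^2/J$.

Also $\mathbb E\sum_j\Sigma_{jj}^2\le3p\rho^2$. Markov's inequality and $K_0\le cp$ give condition 3. The second prior is treated in the same way. Thus, with probability at least $0.95$, each prior produces a member of the class of scale $(K_0,d_0)$. This step does not use the bounds on $d_0$ in (1), beyond $\rho\le1/2$.

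**Changing one cell.** Put $\eta^2=n/(J^2d_0)$. The next lemma treats one cell hidden in pure noise.

**Lemma S.3.** *Assume (1), let $0\le\kappa\le C/J$, and suppose $\eta$ is sufficiently small. For a constant $c'>0$ not depending on $c$,*

$$\operatorname{TV}\Big(\mathbb E[\varphi(1+\kappa h)]^{\otimes n},\ \mathbb E[\varphi(1+\kappa h')]^{\otimes n}\Big)\le C\eta^{L+1}+Cn^Le^{-c'p}.$$

Pass from $P$ to $P'$ in $J$ steps, changing the type of one cell at each step. In a given step, condition on the other cells, and let $F_0$ be their average density. Except with probability $CJe^{-c'p}$, all their centers satisfy $\|\theta_k\|^2\le2p\rho$.

For each of their blocks and for $\|x\|^2\le2p$, Jensen's inequality and $\sum_k\theta_k=0$ give

$$1+h_b(x)=\frac{(1-\rho)^{-p/2}}g\sum_k\exp\left\{\frac{2\langle x,\theta_k\rangle-\|\theta_k\|^2-\rho\|x\|^2}{2(1-\rho)}\right\}\ge e^{-4p\rho}.$$

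By (1), $p\rho\le\sqrt{C_0}$. Let $\widetilde\varphi$ be $\varphi$ conditioned on $\|x\|^2\le2p$. We conclude that $F_0\ge2c_2\widetilde\varphi$ for a constant $c_2>0$. With $\kappa=1/(c_2J)$ we can write

$$\Big(1-\frac1J\Big)F_0+\frac1JF=c_2\big[(1-\kappa)\widetilde\varphi+\kappa F\big]+(1-c_2)F_1,$$

where $F_1$ is a probability density depending only on $F_0$. The same identity holds for $F'$.

So the data can be produced by sampling from the bracket and then replacing each observation, with probability $1-c_2$, by a draw from $F_1$. This operation cannot increase total variation. Replacing $\widetilde\varphi$ by $\varphi$ costs at most $2ne^{-c'p}$. Apply Lemma S.3 and sum over the steps:

$$\operatorname{TV}(P,P')\le CJ\eta^{L+1}+CJ^2n^Le^{-c'p}.$$

Under (1) and (2), this is at most $0.1$ for small $c$.

Suppose an estimator were $\gamma$-accurate with probability at least $2/3$ throughout the class. It would succeed with probability above $0.63$ under each of $P$ and $P'$. The two success events are disjoint, so $\operatorname{TV}(P,P')>0.26$, a contradiction.

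**The exact order.** Take $N\ge2/\delta$. Let the first list have $N$ entries equal to 1, and the second have $N+1$ entries equal to $N/(N+1)$. Compare the first prior with the prior in which only one cell is changed. Both satisfy the membership statement, and their orders differ by $g$. One step of the argument, with $L=1$, bounds their distance by $C\eta^2+CJne^{-c'p}$. This is at most $0.1$ when $n\le cK_0^2d_0$. ∎

## S.4 Proof of Lemma S.2

Take $\nu,\nu'$ as in Definition 1 with $|\nu'|>\gamma^2|\nu|$. In both measures, multiply the variable by an independent factor uniform on $[1,1+\delta/(4B)]$. The masses are unchanged and the moments still match. The supports are now infinite and have ratio at most $B+\delta/4$.

For large $M$, choose lists of quantiles such that $M^{-1}$ times their counting measures converge weakly to $\nu$ and $\nu'$. For $u=(u_a,\dots,u_L)$ define

$$\Phi_M(u)=\left(\frac1M\sum_b\Big(x_b+\sum_{k=a}^Lu_kx_b^{k-1}\Big)^\ell\right)_{a\le\ell\le L}.$$

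These polynomial maps converge locally in $C^1$ to a map $\Phi$. The Jacobian of $\Phi$ at zero is $(\ell\,\nu(x^{\ell+k-2}))_{\ell,k}$. It is invertible because $\nu$ has infinite support.

The normalized power sums of the second list converge to $\Phi(0)$. By the inverse function theorem, for large $M$ they equal $\Phi_M(u_M)$ for some $u_M\to0$. Perturbing the first list by $u_M$ gives the claim. ∎

## S.5 Proof of Lemma S.3

Let $\mathcal E$ be the event that all centers of the cell have squared norm at most $2p\rho$. Then $\mathbb P(\mathcal E^c)\le Ce^{-c'p}$. Define

$$\Lambda(x_1,\dots,x_n)=\mathbb E\Big[\mathbf1_{\mathcal E}\prod_{i\le n}(1+\kappa h(x_i))\Big],$$

and define $\mathcal E',\Lambda'$ likewise. Up to $Ce^{-c'p}$, the total variation is at most $\|\Lambda-\Lambda'\|_2$. Norms and inner products of functions are taken under the standard Gaussian measure. Since $\int h\varphi=0$, different subsets of the observations give orthogonal terms:

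$$\|\Lambda-\Lambda'\|_2^2=\sum_{v=0}^n\binom nv\kappa^{2v}\big\|\mathbb E[\mathbf1_{\mathcal E}h^{\otimes v}]-\mathbb E[\mathbf1_{\mathcal E'}(h')^{\otimes v}]\big\|_2^2.\tag{S.3}$$

If $\varphi_\theta$ is the density of $N(\theta,(1-\rho)I_p)$, Gaussian integration gives

$$\int\frac{\varphi_\theta\varphi_{\tilde\theta}}\varphi=(1-\rho^2)^{-p/2}\exp\left\{\frac{2\langle\theta,\tilde\theta\rangle-\rho(\|\theta\|^2+\|\tilde\theta\|^2)}{2(1-\rho^2)}\right\}.\tag{S.4}$$

**Terms with $v\le L$.** By (S.4), $\|h\|_2^2\le C\max_ke^{\|\theta_k\|^2}$. Since $p\rho\le C$ and $p$ is large, $\mathbb E\|h\|_2^{2L}\le C$. By the Cauchy–Schwarz inequality, removing the indicators changes each norm in (S.3) by at most $Ce^{-c'p}$, after decreasing $c'$. Without the indicators the differences vanish, by (S.2). These terms total at most $Cn^Le^{-2c'p}$.

**Terms with $v>L$.** Let $(\tilde h,\widetilde{\mathcal E})$ be an independent copy of $(h,\mathcal E)$. Then

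$$\big\|\mathbb E[\mathbf1_{\mathcal E}h^{\otimes v}]\big\|_2^2=\mathbb E\big[\mathbf1_{\mathcal E\cap\widetilde{\mathcal E}}\langle h,\tilde h\rangle^v\big].$$

Put $u_{kl}=\langle\theta_k,\tilde\theta_l\rangle$. On $\mathcal E\cap\widetilde{\mathcal E}$ we have $|u_{kl}|\le2p\rho\le C$, so (S.4) equals $1+u_{kl}+O(u_{kl}^2+p\rho^2)$. The linear terms cancel within each block, because its centers sum to zero. Hence

$$|\langle h,\tilde h\rangle|\le C\Big(p\rho^2+\max_{k,l}u_{kl}^2\Big).$$

Now drop the indicator of $\mathcal E$. Given centers satisfying $\widetilde{\mathcal E}$, each $u_{kl}$ is a centered Gaussian with variance at most $2p\rho^2=2/d_0$. There are boundedly many pairs $(k,l)$. The expectation above is therefore at most $(C/d_0)^vv!$, and the same bound holds for $h'$.

These terms contribute at most $\sum_{v>L}(C\eta^2)^v\le C\eta^{2(L+1)}$ to (S.3). ∎

## S.6 Proof of Theorem 3

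Use the priors of Section S.3. The first step follows Schramm and Wein (2022) and Rush et al. (2023).

**Reduction to a generating function.** Let $R(t)=\sum_\alpha R_\alpha t^\alpha$ be the ratio of the moment generating functions of $P$ and $P'$, as a formal series in $t\in\mathbb R^{n\times p}$. For every polynomial $f$,

$$\mathbb E_Pf=\sum_\alpha R_\alpha\,\mathbb E_{P'}\partial^\alpha f.$$

All noise variances are at least $1/2$. Under $P'$ we can thus write $X=X^\circ+Z/\sqrt2$, with $Z$ standard Gaussian and independent of $X^\circ$. Gaussian integration by parts and Bessel's inequality for the Hermite polynomials of $Z$ give

$$\operatorname{Var}_{P'}f\ge\sum_{\alpha\ne0}\frac{(\mathbb E_{P'}\partial^\alpha f)^2}{2^{|\alpha|}\alpha!}.$$

By the Cauchy–Schwarz inequality, it suffices to show that

$$U:=\sum_{1\le|\alpha|\le D}2^{|\alpha|}\alpha!\,R_\alpha^2\le0.01.$$

**Expansion in multigraphs.** Extend $\Gamma$ to a kernel on all labels, equal to zero between different blocks and on the leftover component. Given the labels, the columns of the data are independent centered Gaussian vectors. Their variances are one and their covariances are $\rho\Gamma(z_i,z_j)$.

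Let $t_i$ be the $i$-th row of $t$, and put $y_{ij}=\langle t_i,t_j\rangle$ for $i<j$. The generating function of $P$ is

$$e^{\|t\|_F^2/2}\sum_Gm_G\frac{y^G}{G!},\qquad m_G=\mathbb E\prod_{ij\in G}\rho\Gamma(z_i,z_j).$$

Here $G$ ranges over loopless multigraphs on $\{1,\dots,n\}$, and $G!$ is the product of the factorials of the edge multiplicities. Isolated vertices are not counted. Define $m'_G$ from $P'$. Dividing the two series in the variables $y$ gives $R=\sum_Gr_Gy^G/G!$, where

$$r_G=\sum_{k\ge0}(-1)^k\sum m_{G_0}m'_{G_1}\cdots m'_{G_k}.\tag{S.5}$$

The inner sum is over ordered partitions of the labelled edges of $G$ in which only $G_0$ may be empty. We need four facts.

1. *$r_G$ is multiplicative over connected components.* Both series factor over disjoint sets of vertices, and so does their ratio.

2. *$r_G=0$ if $G$ has a vertex of degree one.* In every term of (S.5), one factor has such a vertex. That factor vanishes because $\mathbb E\Gamma(z_i,k)=0$ for every $k$.

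3. *$r_G=0$ if $G$ is nonempty and has at most $L$ vertices.* By (S.2) and independence of the cells, any $L$ rows have the same law under $P$ and $P'$, in every dimension. For fixed $\rho$, the number $m_G$ does not depend on the dimension. In a large dimension it is a mixed moment of the rows, with one column for each edge. So $m_H=m_H'$ for all subgraphs $H$ of $G$.

4. *If $G$ is connected with $v$ vertices and $e$ edges, then $|r_G|\le2(e\rho)^eJ^{1-v}$.* The product defining $m_H$ vanishes unless each component of $H$ falls in one cell. Hence $|m_H|,|m'_H|\le\rho^{e(H)}J^{-\operatorname{rk}H}$, where $\operatorname{rk}H$ is the size of a spanning forest. This rank is subadditive, and (S.5) has at most $2e^e$ terms.

**Summation.** Give polynomials in $t$ the squared norm $\|f\|_\circ^2=\sum_\alpha\alpha!f_\alpha^2$. A homogeneous polynomial of degree $k$ represented by a tensor $T$ has squared norm at most $k!\|T\|_F^2$. Thus $\|y^G\|_\circ^2\le(2e)!\,p^e$ when $G$ has $e$ edges.

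Multigraphs with different degree sequences give orthogonal polynomials. At most $(2e)^e$ multigraphs share a degree sequence. Only $e\le D/2$ contributes to $U$, so

$$U\le\sum_{1\le e(G)\le D/2}(4D^3p)^{e(G)}r_G^2\le\exp(U_0)-1.$$

Here $U_0$ is the same sum restricted to connected $G$, and the last step uses fact 1.

By facts 2 and 3, a contributing connected graph has $L<v\le e$. There are at most $n^vD^{2e}$ such graphs for given $v$ and $e$. Put $\omega=4D^7p\rho^2=4D^7/d_0$. Fact 4 gives

$$U_0\le4J^2\sum_{v>L}\sum_{e\ge v}\Big(\frac n{J^2}\Big)^v\omega^e\le16J^2\Big(\frac{n\omega}{J^2}\Big)^{L+1},\tag{S.6}$$

since $\omega$ and $n\omega/J^2$ are at most $1/2$. The hypothesis on $n$ makes the right side as small as required. ∎

## S.7 Proof of Theorem 4

**Part 1.** In this class $s_\ell=\Delta^{2\ell}K^{1-\ell}(1+O(\delta))$. The first claim follows from Lemma S.1.

For the second estimate, color the features independently with three colors. From disjoint triples of observations form $Y=2X-X'-X''$. Let $\widehat T_1,\widehat T_2$ be the averages of $\Pi_1Y\otimes\Pi_2Y\otimes\Pi_3Y$ over two disjoint batches of size $n_0=\lfloor n/6\rfloor$. Define

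$$\widehat u=\tfrac34\langle\widehat T_1,\widehat T_2\rangle,\qquad\widehat K'=\widehat u^{\,2}/\widehat s_2^{\,3}.$$

It suffices to show that $\widehat u$ estimates $\Delta^6/K$ with small relative error.

Let $\Theta$ have rows $\theta_k-\bar\theta$, and put $W=\Theta\Theta^T$ and $W_t=3\Theta\Pi_t\Theta^T$. Third central moments add over independent summands, and distinct features are conditionally independent. Given the colors, the mean of $\widehat T_i$ is therefore

$$T=\frac6K\sum_k\bigotimes_{t=1}^3\Pi_t(\theta_k-\bar\theta),\qquad\text{so}\qquad \tfrac34\|T\|_F^2=\frac1{K^2}\sum_{k,l}\prod_{t=1}^3(W_t)_{kl}.$$

Condition 2 of Assumption 2 gives $\|W\|\le C\Delta^2$ and $\|W-\Delta^2I\|_F^2\le C\delta K\Delta^4$. Condition 3 gives

$$\mathbb E\|W_t-W\|_F^2=2K^2\sum_j\Sigma_{jj}^2\le C\delta K\Delta^4.$$

All entries of $W_t$ are $O(\Delta^2)$. Expand the product around $\Delta^2I$ and apply the Cauchy–Schwarz and Markov inequalities. With probability at least $0.99$,

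$$\tfrac34\|T\|_F^2=(1+O(\sqrt\delta))\,\Delta^6/K.$$

Let $\Omega$ be the second-moment matrix of $\bigotimes_t\Pi_tY$, and let $\widetilde Y$ be an independent copy of $Y$. Conditioning on the labels gives

$$\|\Omega\|_F^2=\mathbb E_*\prod_t\langle\Pi_tY,\Pi_t\widetilde Y\rangle^2\le C\Delta^{12}(1+d)^3.$$

Independence of the two batches gives

$$\operatorname{Var}_*\langle\widehat T_1,\widehat T_2\rangle\le2\|T\|_F^2\|\Omega\|_F/n_0+\|\Omega\|_F^2/n_0^2.$$

This is small relative to $\|T\|_F^4$ when $n\ge CK(1+d)^{3/2}$. At that sample size, Lemma S.1 also controls $\widehat s_2$.

**Part 2.** Fix an integer $N'>\max\{4,\gamma^2\}$. Let a cell of the first type be a single block with parameter $\rho$. Let a cell of the second type consist of $N'$ equally weighted blocks with parameter $\rho'=\rho\sqrt{N'}$. Each prior now has equal weights and a common variance, and $K'=N'K$.

The proofs in Sections S.3 and S.5 apply with $L=2$, each block using its own parameter. The one change is that (S.2) fails for $v=2$. We bound that term directly.

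Let $\psi_t$ be the likelihood ratio of $p$ independent standard normal pairs with correlation $t$, against correlation zero. Then $\langle\psi_t,\psi_u\rangle=(1-tu)^{-p}$. Let $\xi$ be a uniformly chosen entry of the $g\times g$ matrix $\Gamma$. We have

$$\mathbb Eh^{\otimes2}=\mathbb E\psi_{\rho\xi}-1,\qquad \mathbb E(h')^{\otimes2}=(\mathbb E\psi_{\rho'\xi}-1)/N'.$$

The squared distance between these functions is

$$\sum_{k\ge1}\binom{p+k-1}k(\mathbb E\xi^k)^2\Big(\rho^k-\frac{(\rho')^k}{N'}\Big)^2\le\frac C{d_0^3}.$$

Indeed, the term $k=1$ vanishes because $\mathbb E\xi=0$, and the term $k=2$ vanishes by the choice of $\rho'$. Each later term is at most $(N'/d_0)^k$.

The bound in Lemma S.3 thus gains the term $C\eta^2/\sqrt{d_0}$. Over $J$ steps this adds $Cn/(Jd_0^{3/2})$, which is small by hypothesis.

In Section S.6, facts 1, 2 and 4 remain valid, with $\rho'$ in place of $\rho$ in the bound. For a double edge,

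$$r_G=m_G-m_G'=J^{-1}\mathbb E\xi^2\,\big(\rho^2-(\rho')^2/N'\big)=0.$$

So (S.6), with $L=2$ and $\omega=4N'D^7/d_0$, gains only the terms with $v=2$ and $e\ge3$. Their sum is at most $Cn^2\omega^3/J^2$, which is small when $n\le cK_0(d_0/D^7)^{3/2}$.

**Part 3.** Let $s=\lceil C_2d_0\log n\rceil$ for a large constant $C_2$. If $C$ is large enough, the hypotheses give $s\rho\le1$ and $n\ge K's$. For a set $I$ of $s$ rows, given the labels,

$$\frac1{sp}\Big\|\sum_{i\in I}X_i\Big\|^2\sim\big(1+(s-1)\rho_I\big)\frac{\chi_p^2}p,$$

where $\rho_I$ is the average correlation between distinct rows of $I$. Under $P$, we have $\rho_I\le\rho$ for all $I$. Under $P'$, some $I$ lies in a single component, and then $\rho_I=\rho'\ge2\rho$.

Apply the chi-squared tail bound to the at most $n^s$ sets. With probability at least $0.9$, all factors $\chi_p^2/p$ are within $C'\sqrt{s\log n/p}\le C's\rho/\sqrt{C_2}$ of one, for an absolute constant $C'$. Comparing the maximum over $I$ with $1+\frac32(s-1)\rho$ therefore distinguishes the two laws. ∎

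## S.8 Proof of Proposition 1

A unit mass at 1 and a mass $M$ at $M^{-1/a}$ have the same moment of order $a$. Hence $A_{a,a}=\infty$. Monotonicity in $L$ and the inequality $A_{2,L}\ge A_{1,L}$ follow from the definition.

Now let $L>a$, and rescale so that $\nu'$ is supported in $[1,B]$. Hölder's inequality gives

$$|\nu|\ge\frac{\nu(x^a)^{a+1}}{\nu(x^{a+1})^a}=\frac{\nu'(x^a)^{a+1}}{\nu'(x^{a+1})^a}\ge B^{-a}|\nu'|.$$

So $A_{a,L}\le B^a$, which also settles the case $B=1$.

Let $B>1$, and let $T_m$ be the Chebyshev polynomial of degree $m$. Since $\cosh2\beta=(B+1)/(B-1)$, the polynomial

$$f_m(x)=1-\frac{T_m\big((B+1-2x)/(B-1)\big)}{\cosh(2m\beta)}$$

vanishes at zero. It is positive on $[1,B]$, and the ratio of its maximum to its minimum there is $R_m=\coth^2(m\beta)$.

Suppose $L\ge2am$ and put $f=f_m^a$. Both $f$ and $f^2$ are linear combinations of $x^a,\dots,x^L$. The Cauchy–Schwarz and Kantorovich inequalities give

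$$|\nu|\ge\frac{\nu(f)^2}{\nu(f^2)}=\frac{\nu'(f)^2}{\nu'(f^2)}\ge\frac{4R_m^a}{(1+R_m^a)^2}|\nu'|.$$

Thus $A_{a,L}\to1$, and $A_{1,2m}\le(1+R_m)^2/(4R_m)=\coth^2(2m\beta)$.

For the lower bound, let $x_0<\dots<x_L$ be the extreme points of $f_L$ on $[1,B]$. Give $x_i$ the signed mass $\big(x_i\prod_{j\ne i}(x_i-x_j)\big)^{-1}$. By the divided-difference formula, this signed measure annihilates $x,\dots,x^L$, and hence $f_L$.

Its signs alternate, and $f_L$ alternates between its maximum and its minimum at the same points. The positive and negative parts therefore have matching moments of orders $1,\dots,L$, and masses in the ratio $R_L$. Hence $A_{1,L}\ge\coth^2(L\beta)$. ∎
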